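# Ranked Fair Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

In Fair Set Cover, every set belongs to one of $k$ demographic groups, and the goal is a small cover of $n$ elements with prescribed group ratios. Known algorithms need the ratios in advance. A candidate may therefore lose their place because the share of their own group was raised.

In this paper, we ask whether each group can be ranked once so that, for every choice of ratios, the tops of the lists form a near-optimal fair cover. We study unweighted sets and assume that groups can be padded to meet the ratios exactly. The worst-case loss is exactly $4$ for two groups and $\big(\Theta(\frac{\log n}{k})\big)^{k-2}$ for $3\le k\le\log n$. For fixed $k$, one deterministic polynomial-time algorithm loses $(e+o(1))\ln^{k-1}n$, and is also within $(1+o(1))\ln^2n$ of the best ranking of the instance. Unless $\mathsf P=\mathsf{NP}$, the first bound has the optimal order for every fixed $k\ge2$ and the optimal leading constant for $k=2$. Under the same assumption, the second has the optimal order for $k=3$ and the optimal leading constant for every fixed $k\ge4$.

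## 1 Introduction

Quotas are often administered through lists. The candidates of each group are ranked, a policy decides how many seats each group gets, and the seats are filled from the top. This separates the assessment of individuals from the choice of policy. It costs nothing when the value of a team is a sum of individual scores.

Coverage is not such a sum. Dehghankar, Raychaudhury, Sintos, and Asudeh [6] introduced Fair Set Cover, which asks for a smallest cover in which group $h$ supplies a given fraction $f_h$ of the sets. They obtain an $O(\log n)$-approximation for every ratio vector $f$, provided the groups are large enough. However, each $f$ is solved separately, and the solutions need not be consistent.

**Example 1:** A company needs nine skills, one for each pair of three tools and three domains. Three applicants each know one tool in all domains; one of them is a woman and two are men. Three others each know all tools in one domain; two are women and one is a man. A team covers the skills only if it contains one of the two trios. At ratio $1:2$ the optimum is the first trio, and at ratio $2:1$ it is the second. Doubling the seats for women thus removes the only woman selected before. No pair of lists is optimal for both ratios. $\Box$

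Motivated by Example 1, we introduce *Ranked Fair Set Cover*. The goal is to rank each group without knowing $f$. We measure a ranking by its *stretch*, which, up to rounding, is its worst approximation ratio over all $f$. Our contributions are as follows.

- (§3, §4) We show that rankings are exactly as powerful as rules that never drop a candidate when quotas grow. We determine the worst-case stretch of the best ranking. For $k\ge3$ the lower bound holds even for intervals on a line.
- (§5) For fixed $k$, we give a polynomial-time algorithm with stretch $(1+o(1))\min\{e\ln^{k-1}n,\ \rho^*\ln^2n\}$, where $\rho^*$ is the optimal stretch of the instance.
- (§6) We prove the matching hardness results in Table 1. The threshold $\ln^2n$ arises because the hardness of set cover is paid twice: once for finding covers, and once for not knowing which quotas are feasible.

| Groups (fixed $k$) | Worst-case $\rho^*$ | Worst-case stretch in polynomial time | Ratio to $\rho^*$ in polynomial time |
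|---|---|---|---|
| $k=2$ | $4$ | $e\ln n$ | $e\ln n$ |
| $k=3$ | $\Theta(\log n)$ | $\Theta(\log^2n)$ | $\Theta(\log^2n)$ |
| $k\ge4$ | $\Theta(\log^{k-2}n)$ | $\Theta(\log^{k-1}n)$ | $\ln^2n$ |

**Table 1:** The last two columns assume $\mathsf P\ne\mathsf{NP}$. The entries $e\ln n$ and $\ln^2n$ are achieved within a factor $1+o(1)$, and their constants cannot be lowered.

## 2 Application Demonstration

**Reserve lists.** An agency interviews experts once and later staffs panels under different representation rules. A ranking of small stretch serves all these rules with one list per group.

**License waiting lists.** A city publishes a waiting list for each group of business owners before its equity targets are settled. The stretch bounds the factor by which this commitment increases the number of licenses needed to serve all residents.

## 3 Preliminaries

**Problem definition.** An *instance* is a universe $U$ of $n\ge1$ elements and a family $\mathcal S$ that covers $U$, partitioned into groups $\mathcal S_1,\dots,\mathcal S_k$. Different sets may have the same elements. We write $\mathbb N=\{0,1,\dots\}$ and $\log=\log_2$, and we compare vectors coordinatewise.

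A quota vector $q\in\mathbb N^k$ is *feasible* if some cover has at most $q_h$ sets from each group $h$. Lowering entries larger than $n$ to $n$ preserves feasibility.

A *ranking* $\pi$ is a linear order on each group. For $y\in\mathbb R_{\ge0}^k$, the family $\pi[y]$ consists of the first $\lfloor y_h\rfloor$ sets of each group $h$, or the whole group if it is smaller.

**Definition 1 (Ranked Fair Set Cover).** The *stretch* $\rho(\pi)$ is the least $\rho$ such that $\pi[\rho q]$ is a cover for every feasible $q$. The goal is to compute a ranking of minimum stretch $\rho^*$.

Considering a feasible $q$ of minimum sum shows that $\rho^*\ge1$. We often describe a ranking by lists with repetitions, blanks, or omissions. Deleting blanks and later repetitions, and appending the missing sets, only enlarges each prefix.

**Fairness and assumption.** Following [6], a cover $X$ is *fair* for a rational vector $f\ge0$ with $\sum_hf_h=1$ if $|X\cap\mathcal S_h|=f_h|X|$ for all $h$. As in [6], exact ratios require enough sets in each group. We assume that every list can be extended by empty sets; only Lemma 1 uses this.

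The optimum $\mathsf{OPT}(f)$ is then the least $T$ such that $Tf$ is integral and feasible. A ranking answers $f$ with the fair cover $\pi[Tf]$, for the least $T$ such that $Tf$ is integral and $\pi[Tf]$ is a cover. Let $A(\pi)$ be the supremum of $T/\mathsf{OPT}(f)$ over all $f$ that admit a fair cover.

**Lemma 1.** $\rho(\pi)\le A(\pi)\le\lceil\rho(\pi)\rceil$.

*Proof.* If $q$ is feasible and $f=q/\|q\|_1$, then $\mathsf{OPT}(f)\le\|q\|_1$. So the answer to $f$ has $Tf\le A(\pi)q$, and $\pi[A(\pi)q]$ is a cover. Conversely, $q=\mathsf{OPT}(f)f$ is feasible, so $T=\lceil\rho(\pi)\rceil\mathsf{OPT}(f)$ makes $Tf$ integral and $\pi[Tf]$ a cover. $\square$

**Monotonicity.** A *monotone rule of stretch $\rho$* assigns to each feasible $q$ a cover $X(q)$ with $|X(q)\cap\mathcal S_h|\le\rho q_h$, such that $q\le q'$ implies $X(q)\subseteq X(q')$. This is the analogue of avoiding the Alabama paradox in apportionment [1].

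**Lemma 2.** A monotone rule of stretch $\rho$ exists if and only if $\rho^*\le\rho$.

*Proof.* A ranking gives the rule $X(q)=\pi[\rho q]$. Given a rule, let $P_h(v)$ be the union of $X(q)\cap\mathcal S_h$ over feasible $q$ with $q_h\le v$. If this union is nonempty, finitely many $q$ produce it. Their coordinatewise maximum $q'$ has $q'_h\le v$ and $P_h(v)\subseteq X(q')$. Hence $|P_h(v)|\le\rho v$. Listing $P_h(0),P_h(1),\dots$ in turn gives a ranking with $X(q)\subseteq\pi[\rho q]$. $\square$

**Hardness of set cover.** Let $\tau(I)$ be the optimum of an ordinary set cover instance $I$. We use the following known result.

**Fact 1 ([8, 10, 16]).** Fix $\varepsilon\in(0,\frac12)$. For all large $s$ there are integers $N,t$, computable from $s$, with $s\le N\le\operatorname{poly}(s)$ and $1\le t\le N^\varepsilon$, such that the following holds for $g=\lfloor(1-\varepsilon)\ln N\rfloor$. Every Boolean formula $\psi$ of length at most $s$ can be mapped in $\operatorname{poly}(s)$ time to an instance $I(\psi)$ with at most $N$ elements, where $\tau(I(\psi))\le t$ if $\psi$ is satisfiable and $\tau(I(\psi))\ge gt$ otherwise.

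The parameters are made independent of $\psi$ as follows. Pad $\psi$ to length $s$ and apply the reduction of [16] to the label cover instances of [8]; it is restated in [5, Lemma 4.9 and Claim 4.10]. For fixed $\alpha>0$, the two sides of the label cover have sizes $a,a'\le s^c$, and the gadget size $s^d$ can be any sufficiently large fixed power of $s$. The output has $a's^d$ elements, and its optimum is at most $a$ or more than $(1-2\alpha)a\ln s^d$. Set $t=s^{c+1}$ and $N=s^{2c+1+d}$, take $\lfloor t/a\rfloor$ disjoint copies, and choose $\alpha$ small and $d$ large.

## 4 The Price of Ranking

### 4.1 Naive Algorithm

We first ignore running time and use geometric scaling, as in [4]. Let $k\ge2$, fix an integer $b\ge2$, and let $G=\{0,1,b,\dots,b^{\lceil\log_bn\rceil}\}$. For each vector $a$ that is minimal among the feasible vectors of $G^k$, fix a cover $X_a$ within quota $a$. In group $h$, list the families $X_a\cap\mathcal S_h$ in nondecreasing order of $a_h$.

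**Lemma 3.** This ranking has stretch at most $\frac{b^2}{b-1}|G|^{k-2}$.

*Proof.* Two minimal vectors that agree in $k-1$ coordinates are equal. So at most $|G|^{k-2}$ of them share a value of $a_h$, and $X_a\cap\mathcal S_h$ is listed by position $\frac b{b-1}|G|^{k-2}a_h$. Given a feasible $q$, cap its entries at $n$ and round them up to $G$. The result is feasible, so some minimal $a$ satisfies $a\le bq$. $\square$

### 4.2 Lower Bound for Many Groups

We prove the lower bounds in a form that also gives hardness. Let $B$ be an instance with groups and let $I$ be an ordinary instance. The *product* $B\otimes I$ has the product universe. For each set $S$ of $B$ and each set $T$ of $I$, it has the set $S\times T$, which belongs to the group of $S$ and *lies over* $S$. If $q$ is feasible for $B$, then $\tau(I)q$ is feasible for $B\otimes I$.

The *fiber* of a family $X$ at an element $z$ of $B$ consists of the sets $S\times T\in X$ with $z\in S$. If $X$ is a cover, the second factors in every fiber cover $I$.

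**Definition 2.** An instance $B$ with feasible vectors $q^1,\dots,q^M$, called *tests*, is *$\kappa$-rigid* if the following holds. For every $I$, every ranking $\pi$ of $B\otimes I$, and every real $R\ge1$, some $\pi[Rq^j]$ has a fiber of size at most $R/\kappa$.

Taking $I$ with one element and one set shows that a $\kappa$-rigid instance has $\rho^*\ge\kappa$.

**Construction.** Let $b=2\cdot4^k$, and let $Q\subseteq\{0,\dots,L\}^k$ be a nonempty set of vectors with equal coordinate sums. The instance $B(Q)$ has a *block* of $b^L$ consecutive points on a line for each $c\in Q$. For each $h$, cut block $c$ into $b^{c_h}$ equal intervals and put them in group $h$. The tests are $q^a=2(b^{a_1},\dots,b^{a_k})$ for $a\in Q$.

**Lemma 4.** The tests are feasible, and $B(Q)$ is $\frac{|Q|}{2k(L+1)}$-rigid.

*Proof.* Fix $a\in Q$. Cover block $c$ using a group $h$ that maximizes $a_h-c_h$, and call this maximum $d\ge0$. This takes $b^{a_h-d}$ intervals. The vector $c-a+(d,\dots,d)$ is nonnegative and has sum $kd$. So at most $\binom{kd+k-1}{k-1}\le4^{kd}$ blocks have a given $d$. Group $h$ therefore supplies at most $\sum_{d\ge0}4^{kd}b^{a_h-d}=2b^{a_h}$ intervals.

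For rigidity, let $n_{a,h}$ count the sets of group $h$ in $\pi[Rq^a]$ that lie over intervals of block $a$. The fibers of $\pi[Rq^a]$ at the points of block $a$ have average size $\sum_hn_{a,h}b^{-a_h}$. All tests with $a_h=\ell$ use the same prefix of group $h$, so
$$\sum_{a:\,a_h=\ell}n_{a,h}\le2Rb^\ell .$$
Hence the $|Q|$ averages sum to at most $2Rk(L+1)$. $\square$

**Theorem 1.** For $3\le k\le\log n$, every instance has $\rho^*\le\big(\frac{64\log n}{k}\big)^{k-2}$. Some instance of intervals on a line has $\rho^*\ge\big(\frac{\log n}{72k}\big)^{k-2}$.

*Proof.* For the upper bound, use Lemma 3 with $b=2^k$. Then $|G|\le4\log n/k$ and $b^2/(b-1)\le2^{k+1}\le16^{k-2}$.

For the lower bound, let $Q$ be a largest subset of $\{0,\dots,L\}^k$ with equal sums. Then $|Q|\ge(L+1)^{k-1}/k$. Thus $B(Q)$ is $\frac{(L+1)^{k-2}}{2k^2}$-rigid and has at most $(L+1)^k2^{(2k+1)L}\le2^{4kL}$ points. Take $L=\lfloor\frac{\log n}{4k}\rfloor$, duplicate points to reach $n$, and use $2k^2\le18^{k-2}$. $\square$

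### 4.3 Lower Bound for Two Groups

**Construction.** We adapt a construction of Chrobak, Kenyon, Noga, and Young [4]. Let $m\ge3$. The instance $B_m$ has $m$ disjoint *teams*. Team $j$ has $m^{2(m-j)}$ sets of group 1 and $j$ sets of group 2. For each way of choosing one set from every team, there is an element contained in exactly the chosen sets. A family is thus a cover if and only if it contains a whole team. The tests are $q^j=(m^{2(m-j)},j)$.

**Lemma 5.** $B_m$ is $\kappa_m$-rigid, where $1/\kappa_m=1/e+4/\ln m+1/m$. In particular, $\kappa_m\to e$.

*Proof.* Let the $p$-th set of group 2 lie over a member of team $i_p$. For test $j$, choose an element as follows. From each team $i<j$, take the member of group 1 with the fewest sets of $\pi[Rq^j]$ over it; it has at most $R/m^2$ of them. From each team $i\ge j$, take the member of group 2 with the fewest such sets. The resulting fiber has size at most
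$$\frac Rm+\sum_{p\le Rj,\ i_p\ge j}\frac1{i_p}.$$

Multiply the last sum by $1/j$ and add over $j$. With $v=p/R$, position $p$ contributes $\frac1{i_p}\sum_{v\le j\le i_p}\frac1j$. This is at most $1$, and it is zero if $v>i_p$. For $1<v\le i_p$ it is at most
$$\frac1{i_p}\Big(\frac1v+\ln\frac{i_p}v\Big)\le\frac1{v^2}+\frac1{ev}.$$
The total over $p\le Rm$ is at most $R+(1+R)+(1+R\ln m)/e\le R(4+\frac{\ln m}e)$. Since $\sum_{j\le m}1/j\ge\ln m$, some test has a fiber of size at most $R/\kappa_m$. $\square$

**Theorem 2.** For $k=2$, every instance has $\rho^*\le4$, and no smaller constant is valid.

*Proof.* The upper bound is Lemma 3 with $b=2$.

For the lower bound we use the following result on online bidding [4, Theorem 4]. For every $\rho<4$ and all large $m$, no sequence of bids from $[m]$ has the property that, for every $j\in[m]$, a bid of at least $j$ occurs and the bids up to the first such bid sum to at most $\rho j$.

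Suppose $B_m$ has a ranking of stretch $\rho<4$. Then $\pi[\rho q^j]$ contains a whole team $i$, and $i\ge j$ because $\rho<m^2$. List the team indices in the order in which their parts in group 2 are completed. This sequence has the forbidden property. $\square$

## 5 Faster Algorithm

The naive algorithm solves $\mathsf{NP}$-hard problems. We replace it by a linear program over positions. Throughout this section $k\ge2$ is fixed.

A *fractional ranking* consists of numbers $x_{S,p}\ge0$ with $\sum_{S\in\mathcal S_h}x_{S,p}\le1$ for each group $h$ and position $p\ge1$. The *coverage* of an element $u$ at a vector $y$ is
$$x(u,y)=\sum_{h}\ \sum_{p\le y_h}\ \sum_{S\in\mathcal S_h:\,u\in S}x_{S,p}.$$
We round as in the max $k$-color cover algorithm of [6], with each position of each group acting as a color.

**Lemma 6.** Let $Y$ be a finite set of vectors with $x(u,y)>\ln(n|Y|)$ for all $u\in U$ and $y\in Y$. From $x$ and $Y$ we can compute in polynomial time a ranking such that $\pi[y]$ is a cover for all $y\in Y$.

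*Proof.* Fill the positions independently with probabilities $x_{S,p}$, leaving a blank with the remaining probability. The prefixes given by $y$ miss $u$ with probability at most $e^{-x(u,y)}$. So the expected number of failing pairs $(u,y)$ is below $1$. Each failure probability is an explicit product, and the method of conditional expectations applies. $\square$

Call $a\in\mathbb R_{\ge0}^k$ *fractionally feasible* if there are weights $\xi_S\ge0$ with $\sum_{S\ni u}\xi_S\ge1$ for all $u$ and $\sum_{S\in\mathcal S_h}\xi_S\le a_h$ for all $h$. A *$K$-batch* for $a$ fills $\lceil Ka_h\rceil$ positions of each group $h$ with the values $\xi_S/a_h$. It gives every element coverage at least $K$. Let $\nu=\lfloor\ln n\rfloor+1$. Applying Lemma 6 to a $\nu$-batch gives
$$q\in\mathbb N^k\text{ is fractionally feasible}\ \Longrightarrow\ \nu q\text{ is feasible}.\tag{1}$$

**Algorithm.** Let $D=\{0\}\cup\{\min(n,\lfloor(1+1/\nu)^i\rfloor):i\ge0\}$, so $|D|=O(\log^2n)$. Compute the set $F$ of fractionally feasible vectors in $D^k$, and put
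$$\lambda=\lfloor\ln(n|D|^k)\rfloor+1=(1+o(1))\ln n.$$
For $R=1,2,\dots$, use an LP solver to look for a fractional ranking on positions $p\le Rn$ with
$$x(u,Rq)\ge\lambda\qquad\forall u\in U,\ \forall q\in F.$$
At the first success, apply Lemma 6 with $Y=\{Rq:q\in F\}$ and return the ranking.

**Analysis.** Capping a feasible $q$ at $n$ and rounding it up to $D$ gives some $q'\in F$ with $q'\le(1+1/\nu)q$. So the output has stretch at most $(1+1/\nu)R$. We bound $R$ in two ways.

**Lemma 7.** $R\le\lambda\lceil\nu\rho^*\rceil$ and $R\le(e+o(1))\ln^{k-1}n$.

*Proof.* Let $\pi^*$ be optimal. By (1), $\pi^*[\rho^*\nu q]$ is a cover for every $q\in F$. Repeating every entry of $\pi^*$ exactly $\lambda$ times proves the first bound.

For the second, we superimpose the shifted scales used in randomized bidding [4]. Let $K=\lceil\sqrt\lambda\rceil$. For $\sigma=0,\dots,K-1$, let
$$G_\sigma=\{0\}\cup\{e^{i+\sigma/K}:i=0,\dots,\nu\}.$$
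Take a $K$-batch for each minimal fractionally feasible vector $a$ of each $G_\sigma^k$. In group $h$, arrange all batches in nondecreasing order of $a_h$. A batch uses at most $(K+1)a_h$ positions there.

Each positive value belongs to only one grid. As in Lemma 3, at most $(\nu+2)^{k-2}$ batches therefore share a positive value of $a_h$. For $q\in F$, each of the $K$ grids has a minimal vector $a\le eq$. Together their batches give coverage at least $K^2\ge\lambda$. In group $h$ they end by position
$$(K+1)(\nu+2)^{k-2}\,\frac{eq_h}{1-e^{-1/K}}\ \le\ e(K+1)^2(\nu+2)^{k-2}q_h .$$
Finally, $(K+1)^2=(1+o(1))\ln n$. $\square$

The second bound also shows that the algorithm solves polynomially many LPs of polynomial size. We obtain the following.

**Theorem 3.** For fixed $k\ge2$, a deterministic polynomial-time algorithm returns a ranking of stretch at most $(1+o(1))\min\{e\ln^{k-1}n,\ \rho^*\ln^2n\}$.

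## 6 Hardness of Approximation

The results below also apply to algorithms whose guarantee holds only for large $n$, since we may duplicate elements to ensure $n\ge N$.

### 6.1 Worst-Case Stretch

**Theorem 4.** For fixed $k\ge3$ there is $c_k>0$ such that no polynomial-time algorithm always returns stretch at most $c_k\log^{k-1}n$, unless $\mathsf P=\mathsf{NP}$.

*Proof.* Apply Fact 1 with $\varepsilon=1/4$. Take $B(Q)$ from the proof of Theorem 1 with $L=\lceil\log N\rceil$. It is $\kappa$-rigid with $\kappa=\Omega(\log^{k-2}N)$. The product $B(Q)\otimes I(\psi)$ has size $N^{O(k)}$. For small $c_k$, the algorithm therefore returns a ranking $\pi$ of stretch at most $\kappa g/2$.

If $\psi$ is satisfiable, every $tq^a$ is feasible. With $R=\kappa gt/2$, every $\pi[Rq^a]$ is then a cover. By rigidity, one of their fibers covers $I(\psi)$ with at most $gt/2$ sets. If $\psi$ is unsatisfiable, no such cover exists. So inspecting all fibers decides $\psi$. $\square$

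### 6.2 Hiding the Quota

The instances of Theorem 4 have no good ranking at all. To compare with $\rho^*$, we build instances in which just one test needs to be served well, but the algorithm cannot tell which.

The input to our constructions is a list of formulas $\psi_1,\dots,\psi_M$ of length at most $s$. Here $s$ is large, and $M$ depends only on $s$, with $2\le M=O(\log^2s)$. We apply Fact 1 with length bound $s^2$, so all disjunctions of these formulas share the parameters $N,t,g$.

Let $I_0=I(\psi_1\vee\dots\vee\psi_M)$. A *certificate* is a cover of $I_0$ with fewer than $gt$ sets. It proves that some $\psi_j$ is satisfiable. The input is *unique* if exactly one formula, denoted $\psi_{j^*}$, is satisfiable. In that case $\tau(I_0)\le t$.

A *hiding construction* builds, in $\operatorname{poly}(s)$ time, an instance $J$, positive integer vectors $y^1,\dots,y^M$, and a rational $\Gamma>1$. On unique inputs it must satisfy:

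- **(H1)** $y^{j^*}$ is feasible for $J$.
- **(H2)** Given a ranking $\pi$ and $R\in[1,\Gamma)$ such that every $\pi[Ry^j]$ is a cover, a certificate can be found in polynomial time.

The next lemma uses the self-reduction argument of Selman [17] and of Even, Selman, and Yacobi [9].

**Lemma 8.** Fix a hiding construction. If a polynomial-time algorithm returns stretch below $\Gamma$ on the instances built from unique inputs, then $\mathsf P=\mathsf{NP}$.

*Proof.* Given any $M$ formulas, build $J$ and run the algorithm. For each $j$, compute the least $R_j\ge1$ such that $\pi[R_jy^j]$ is a cover. If some $R_j\ge\Gamma$, discard one such $\psi_j$. Otherwise use (H2) and verify the certificate. If any step fails or exceeds its time bound, discard an arbitrary formula.

On a unique input nothing fails. Moreover $R_{j^*}\le\rho(\pi)<\Gamma$ by (H1), so $\psi_{j^*}$ is kept. On any other input, discarding one formula does not change whether the list has a satisfiable member.

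To decide a formula $\varphi$, start with the list $(\varphi)$. For each variable in turn, replace every member by its two restrictions. Then apply the procedure above to $M$ members at a time until fewer than $M$ remain. Accept if a certificate appears. Otherwise evaluate the variable-free formulas left at the end. The list never has more than $2M$ members, so this takes polynomial time. $\square$

### 6.3 Four or More Groups

We create one task per formula. The quotas of three groups single out a task, which the fourth group must then cover alone.

For an ordinary instance $I$ with universe $V$, define the *capped* instance $I^{\le v}$ on $V\times[v]$. It has the sets $T\times[v]$ for the sets $T$ of $I$, and the $v$ *fallback* sets $V\times\{w\}$. A cover either contains all fallback sets or induces a cover of $I$. So $\tau(I^{\le v})=\min\{\tau(I),v\}$.

**Construction.** Fix a large integer $C$. Set
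$$M=C^2g,\qquad W=g^3,\qquad L=2\lceil\sqrt M\rceil.$$
Choose distinct vectors $c^1,\dots,c^M\in\mathbb N^3$, each with coordinate sum $L$. For $i\ne j$, some coordinate $h$ has $c^i_h<c^j_h$.

Let $H_j$ consist of $C$ disjoint copies of $I(\psi_j)$. Let $V_j$ be the disjoint union of $I_0$ and $H_j^{\le Cgt}$. *Task $j$* consists of the elements $(j,v,z_1,z_2,z_3)$, where $v$ is an element of $V_j$ and $z_1,z_2,z_3\in[W^L]$. The universe of $J$ is the union of the tasks, and its sets are as follows.

- For $h\le3$ and $0\le\ell\le L$, cut $[W^L]$ into $W^\ell$ equal intervals. The *crew* $(h,\ell)$ has one set of group $h$ per interval. This set contains all elements with $c^j_h<\ell$ and $z_h$ in the interval.
- For each $j$ and each set $T$ of $V_j$, group 4 has the set of elements of task $j$ with $v\in T$.
- Group 4 also has a *shared crew* of $Cgt$ sets. Its $w$-th set contains the elements of all tasks $j$ whose coordinate $v$ lies in the $w$-th fallback set of $V_j$.

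Finally, let
$$y^j=\big(W^{c^j_1},W^{c^j_2},W^{c^j_3},(C+1)t\big),\qquad\Gamma=\frac{C^2g^2}{C+1}.$$

**Analysis.** Within a task, the four groups depend on four different coordinates. If each group leaves some value of its coordinate uncovered, these values form an uncovered element. So a task is covered only if one group covers it alone. For task $j$, a group $h\le3$ needs $c^j_h<L$ and at least $W^{c^j_h+1}$ sets. Group 4 needs $\tau(V_j)$ sets. On a unique input,
$$\tau(V_{j^*})\le(C+1)t,\qquad\tau(V_j)\ge Cgt\quad(j\ne j^*).$$

**Lemma 9.** This is a hiding construction, and $\ln n\le(1+\varepsilon+o(1))\ln N$.

*Proof.* We have $n\le MN(1+C^2gt)W^{3L}$. Since $t\le N^\varepsilon$ and $L\ln W=O(\sqrt{\ln N}\ln\ln N)$, the size bound follows. The number of sets is also polynomial.

For (H1), the three crews $(h,c^{j^*}_h)$ cover all tasks other than $j^*$. Group 4 covers task $j^*$ with at most $(C+1)t$ sets.

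For (H2), note that $R<\Gamma<W$ for large $s$. So no group $h\le3$ covers task $j$ within $\pi[Ry^j]$. The first $\lfloor R(C+1)t\rfloor<Mgt$ sets of group 4 therefore cover every task. Each of these sets meets the $I_0$ part of at most one task. Hence some $I_0$ part is covered by fewer than $gt$ sets, which give a certificate. $\square$

**Lemma 10.** On a unique input, $\rho^*\le C+2$.

*Proof.* In each group $h\le3$, list the crews by increasing $\ell$. Crew $(h,\ell)$ ends by position $2W^\ell$. In group 4, list a minimum cover of $V_{j^*}$, then the shared crew, and then a minimum cover of the $I_0$ part of every task. This list covers all tasks and has length at most
$$(C+1)t+Cgt+Mt\le(C+2)Cgt.$$

Let $q$ be feasible, and fix a task $j$. In a cover within quota $q$, some group $h$ covers task $j$ alone. There are three cases.

- If $h\le3$, then $q_h\ge W^{c^j_h+1}$. The first $2q_h$ sets include the crew $(h,c^j_h+1)$, which covers the task.
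- If $h=4$ and $j=j^*$, then $q_4\ge\tau(V_{j^*})$. The first $q_4$ sets cover the task.
- If $h=4$ and $j\ne j^*$, then $q_4\ge Cgt$. The first $(C+2)q_4$ sets include the entire list above. $\square$

By Lemmas 8–10, an approximation ratio below
$$\frac\Gamma{C+2}\ \ge\ \left(\frac{C^2}{(C+1)(C+2)}\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2-o(1)\right)\ln^2n$$
implies $\mathsf P=\mathsf{NP}$. We take $C$ large and $\varepsilon$ small. For $k>4$ we add groups containing only an empty set. This proves the next theorem.

**Theorem 5.** For fixed $k\ge4$ and $\eta>0$, no polynomial-time algorithm always returns stretch at most $(1-\eta)\rho^*\ln^2n$, unless $\mathsf P=\mathsf{NP}$.

### 6.4 Two and Three Groups

Fewer groups require different hiding constructions, which we give in Appendix A. They complete Table 1.

**Theorem 6.** For $k=2$ and fixed $\eta>0$, no polynomial-time algorithm always returns stretch at most $(e-\eta)\ln n$, even on instances with $\rho^*=1$, unless $\mathsf P=\mathsf{NP}$.

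**Theorem 7.** For $k=3$ there is $c>0$ such that no polynomial-time algorithm always returns stretch at most $c\rho^*\log^2n$, unless $\mathsf P=\mathsf{NP}$.

## 7 Related Work

Fairness among the chosen sets was studied for two groups by Barnabò et al. [2] and for general ratios in [6]. Later work treats submodular cover [3] and geometric hitting sets [7, 20]. In all of these, the target proportions are part of the input. To our knowledge, serving all ratios with one ranking has not been studied.

Fair ranking methods [18, 19] aim to respect a given order of merit within each group, whereas we must construct that order. Kleinberg and Raghu [14] ask when individual scores suffice to select a good team, without group quotas.

The closest technical work is on incremental approximation [4, 15], where one budget is unknown. The constants $4$ and $e$ come from online bidding, and Theorem 2 is a direct adaptation of [4]. Here $k$ budgets are unknown, which makes the price unbounded from three groups on. Universal set cover [13] is oblivious to the elements that must be covered, and fair portfolios [11] hedge over objectives. Group Steiner Tree is hard to approximate within $\log^{2-\varepsilon}n$ under a stronger complexity assumption [12], by a different argument.

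## 8 Conclusion

Fixing the order of candidates before the quotas costs a constant factor for two groups and, for fixed $k$, one more logarithm for each additional group. Assuming $\mathsf P\ne\mathsf{NP}$, one LP algorithm attains all the polynomial-time thresholds in Table 1. The leading constants in the $\Theta$ entries remain open, as do weighted sets and the approximation of the best ranking when $k$ is part of the input. We have not evaluated the algorithm experimentally.

## A Missing Proofs from §6

### A.1 Proof of Theorem 6

**Construction.** Fix a large constant $m$ and a rational $\kappa\le\kappa_m$ close to $e$. Let $M=m$, and let $q^j$ be the tests of $B_m$. We use $2m+1$ components.

The first component is $B_m\otimes I_0$. For each $j\in[m]$ and $h\in\{1,2\}$, component $(j,h)$ is $I\big(\bigvee_{i\ne j}\psi_i\big)$ capped at $tq^j_h$, with all its sets in group $h$.

The universe of $J$ is the disjoint union of the components' universes. A set of group $h$ is any union of at most one set of group $h$ from each component. Since $m$ is constant, $J$ has polynomial size, and $n=O(N^{1+\varepsilon})$. A vector is feasible for $J$ exactly when it is feasible for every component. Let $y^j=tq^j$ and $\Gamma=\kappa g$.

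**Analysis.** Consider a unique input, with $s$ so large that $g\ge q^j_h$ for all $j,h$.

- The vector $y^{j^*}$ is feasible for the first component.
- For $j\ne j^*$, the formula of component $(j,h)$ is satisfiable. The component needs at most $t\le y^{j^*}_h$ sets.
- The formula of component $(j^*,h)$ is unsatisfiable. The component needs exactly $y^{j^*}_h$ sets.

So the feasible vectors of $J$ are exactly those with $q\ge y^{j^*}$. This proves (H1). Listing first a cover within $y^{j^*}$ shows that $\rho^*=1$.

For (H2), restrict the ranked sets to the first component. This gives a ranking $\pi'$ of $B_m\otimes I_0$ for which every $\pi'[Rtq^j]$ is a cover. By Lemma 5, some fiber covers $I_0$ with at most $Rt/\kappa<gt$ sets.

Finally, $\Gamma\ge(\kappa\frac{1-\varepsilon}{1+\varepsilon}-o(1))\ln n$, and Lemma 8 completes the proof. $\square$

### A.2 Proof of Theorem 7

**Construction.** Let $\varepsilon=1/4$, and let $b=128$ as in Lemma 4. Set $r=\lfloor\log_bg\rfloor$ and $L=b^r$, so that $g/b<L\le g$. Define
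$$Q=\{c\in\mathbb N^3:c_1+c_2+c_3=L\},\qquad Q'=\{a\in Q:a\ge(r,r,r)\}.$$
We index the formulas by $Q'$, so $M=|Q'|=\Theta(g^2)$. For $c\in Q$, let $\Psi_c$ be the disjunction of those $\psi_a$ with $c_h>a_h-r$ for all $h$. An empty disjunction is false.

The instance $J$ is the disjoint union of $B(Q')\otimes I_0$ and one *mask* for each $c\in Q$. Mask $c$ is the product of block $c$ of $B(Q)$ with $I(\Psi_c)^{\le Lt}$.

For each $h$ and $0\le\ell\le L$, we also add a *crew* $(h,\ell)$ of $Ltb^\ell$ sets to group $h$. Its set $(i,w)$ is the union, over all masks $c$ with $c_h=\ell$, of the product of the $i$-th interval of group $h$ with the $w$-th fallback set. The crew covers all these masks. Within a single mask, its sets coincide with existing sets.

Since $b^L=N^{O(1)}$, the instance has size $N^{O(1)}$. Let
$$y^a=3tq^a=6t(b^{a_1},b^{a_2},b^{a_3}),\qquad\kappa=\frac{|Q'|}{6(L+1)},\qquad\Gamma=\frac{\kappa g}3=\Omega(\log^2n).$$

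**Analysis.** Consider a unique input with satisfiable formula $\psi_{a^*}$. Call $c\in Q$ *near* if $\Psi_c$ is satisfiable, that is, if $c_h>a^*_h-r$ for all $h$.

For (H1), we use three families, each with at most $2tb^{a^*_h}$ sets of group $h$. By Lemma 4, one such family covers $B(Q')\otimes I_0$. By Lemma 4 for $B(Q)$, another covers the near masks, since their second factors have optimum at most $t$. The crews $(h,\ell)$ with $\ell\le a^*_h-r$ cover all other masks. They have at most $2Ltb^{a^*_h-r}=2tb^{a^*_h}$ sets in group $h$.

For (H2), restrict the ranking to $B(Q')\otimes I_0$. By Lemma 4, some fiber covers $I_0$ with at most $3Rt/\kappa<gt$ sets.

By Lemma 8, it remains to show that $\rho^*\le36$. Let $\pi_1$ start with the cover from (H1). In $\pi_2$, group $h$ lists the following for $\ell=0,1,\dots,L$: the crew $(h,\ell)$, and then at most $tb^\ell$ sets covering each block $a$ of $B(Q')\otimes I_0$ with $a_h=\ell$. There are at most $L+1$ such blocks, so level $\ell$ ends by position $6Ltb^\ell$.

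Let $q$ be feasible. Call $c\in Q$ *heavy* if $3q_h<Ltb^{c_h}$ for all $h$. If no vector is heavy, every $c$ has a group $h$ with $6Ltb^{c_h}\le18q_h$. Then $\pi_2[18q]$ is a cover.

Every heavy $c$ is near. Indeed, a cover within quota $q$, restricted to mask $c$, has average fiber size at most $\sum_hq_hb^{-c_h}<Lt$. So $\tau(I(\Psi_c))<Lt\le gt$, and $\Psi_c$ is satisfiable.

Suppose that a heavy vector exists. Fix $h$, and choose a heavy $c$ with $c_h$ minimum. Since $c$ is near, $c_h>a^*_h-r\ge0$. Moving one unit from coordinate $h$ to another coordinate gives a vector of $Q$ that is not heavy. Only its inequality for $h$ can fail, so
$$3q_h\ge Ltb^{c_h-1}\ge Ltb^{a^*_h-r}=tb^{a^*_h}.$$
This holds for every $h$. Hence $18q\ge y^{a^*}$, and $\pi_1[18q]$ is a cover.

Alternating the entries of $\pi_1$ and $\pi_2$ in each group therefore gives stretch at most $36$. $\square$
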